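# How Often to Regroup: Tight Rates for Group-based Hierarchical Federated Averaging on Smooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group-based hierarchical federated learning forms groups of $k$ clients to reduce heterogeneity, and it keeps them for many rounds because forming them is costly. We determine the price of keeping them. We study the Group-FEL algorithm on smooth nonconvex losses with bounded client heterogeneity and unrestricted dimension. We assume equal group sizes, uniform group sampling, exact local gradients, at least two group rounds, and a constant learning rate in the usual range. For every regroup interval dividing the horizon $T$, with $T$ above an explicit threshold, we find the best worst-case convergence rate up to absolute constants. Uniformly random regrouping attains it, and no grouping rule does better, even with full knowledge of the losses. For large $T$, groups formed only once improve the rate by at most a constant factor, whatever their size. This disproves a published bound for random grouping in hierarchical SGD. The full benefit of grouping survives up to intervals of order $T^{3/4}$ under partial participation and $T^{2/3}$ under full participation. We also show that, for large $T$, sampling among $r\le k$ well-chosen stored partitions reduces the effective group variance by a factor of order exactly $r$. Finally, on strongly convex quadratics at high accuracy, a fixed partition slows every linear-span method that activates one group per round.

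**Index Terms**—Hierarchical federated learning, group formation, regrouping, group sampling, nonconvex optimization, lower bounds

## 1 Introduction

In hierarchical federated learning (HFL), clients aggregate their models within groups before the cloud aggregates the groups [2]. Liu *et al.* [1] proposed Group-FEL, in which the cloud samples a few groups in each round. Their convergence bound depends on the heterogeneity between groups, so they form groups whose label distributions have a small coefficient of variation (CoV).

They also observed that regrouping the clients speeds up training, and that it helps less when there are more clients. Regrouping adds overhead, and their analysis does not cover this trade-off. The available theory of random grouping suggests that there should be no trade-off. According to [3, Theorem 2], one random partition into groups of size $k$ already divides the between-group heterogeneity term by $k$ for the whole run.

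We show that this is false. A random group has small heterogeneity at any *fixed* model. But the model is trained on the groups, so it can record who was grouped with whom and then move to a region where these groups are unbalanced. The quality of a partition therefore decays with use, and we determine how fast.

Except for the last item, our results concern Group-FEL with equal group sizes, uniform sampling, exact local gradients, at least two group rounds, and a constant learning rate in the usual range. They are worst-case results over smooth losses with bounded client heterogeneity, in unrestricted dimension.

- We find the convergence rate as a function of the regroup interval, group size, number of clients and number of sampled groups. It is tight up to absolute constants once the horizon exceeds an explicit threshold (Theorem 3).
- For each choice of hyperparameters, one instance gives the lower bound against all grouping rules at once (Theorem 4). It yields a counterexample to [3, Theorem 2].
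- For long horizons, we find the rate obtainable by sampling among $r\le k$ stored partitions (Theorem 7). With $k$ of them, one does as well as by regrouping in every round.
- On strongly convex quadratics, we prove a lower bound for every linear-span method that uses a fixed partition and one group per round (Theorem 8). For ill-conditioned problems at high accuracy, with at least $k$ groups, the loss against fresh groups is of order at least $\sqrt k$.

Section 2 describes the framework, and Section 3 gives the convergence analysis. Section 4 constructs the hard instance. Sections 5 and 6 treat stored partitions and other optimizers. Section 7 reviews related works, and Section 8 concludes.

## 2 Group-based HFL with Regrouping

### 2.1 System Architecture

There are $N=Gk$ equally weighted clients, where $G\ge2$. Client $i$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. A *partition* divides the clients into $G$ groups of size $k$, and any $k$ clients may form a group. Writing $\operatorname{avg}$ for a uniform average, we put

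$$f=\operatorname{avg}_i f_i,\qquad f_g=\operatorname{avg}_{i\in g}f_i .$$

A *grouping rule* chooses the partitions. It may be randomized and may use all the losses, any side information, and the entire past of the run. It cannot see the cloud's future random choices. *Random regrouping* chooses each partition uniformly and independently.

### 2.2 Learning Algorithm

The algorithm is that of [1], with the regrouping step made explicit. Throughout, $K\ge2$, $E\ge1$, $1\le S\le G$, and $\tau$ divides $T$.

**Algorithm 1** GROUP-FEL WITH REGROUP INTERVAL $\tau$

Set $x_0=0$. For $t=0,\dots,T-1$:

1. If $\tau$ divides $t$, form a new partition.
2. Sample a uniformly random set $\mathcal S_t$ of $S$ groups.
3. Each sampled group starts from $x_t$ and performs $K$ group rounds. In a group round, each member takes $E$ steps $x\leftarrow x-\eta\nabla f_i(x)$ from the group model, and the results are averaged.
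4. Let $x_{t+1}$ be the average of the $S$ group models.

### 2.3 Error Measure

As in [1], the error is

$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\gamma_t^2,\qquad \gamma_t=\|\nabla f(x_t)\|.$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## 3 Convergence Analysis

### 3.1 Assumptions and Lemmas

An *instance* is a family of losses, in any finite dimension, that satisfies the following assumptions for given $L,\zeta,\Delta>0$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded client heterogeneity).** The deviations $\xi_i=\nabla f_i-\nabla f$ satisfy $\|\xi_i(x)\|\le\zeta$ for all $x$.

**Assumption 3 (Bounded gap).** $f(0)-\inf f\le\Delta$.

We make no assumption on group heterogeneity. Define

$$J=KE,\quad a=\eta JL,\quad D=\frac{L\Delta}T,\quad \theta=\frac{G-S}{S(G-1)},\quad \pi=\min\Big\{1,\frac{\tau S}G\Big\},$$

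$$\iota=\mathbb 1\{E\ge2\},\quad \nu=\frac1{\sqrt k}+\frac\iota K,\quad \beta_0=\frac{a\theta}k+a^2\nu^2,\quad \beta=a\theta\pi+a^2\pi^2 .$$

Here $a$ is the normalized step of a global round, and $\theta\le1$ is the variance factor of sampling without replacement. The number $\pi$ bounds the fraction of groups used between two regroupings.

Let $t_0=\tau\lfloor t/\tau\rfloor$. With $\xi_g=\operatorname{avg}_{i\in g}\xi_i$ and averages over the current partition, put

$$V_t=\operatorname{avg}_g\|\xi_g(x_t)\|^2,\qquad m_t=\operatorname{avg}_g\|\xi_g(x_t)\|,$$

$$Y_t=a\theta V_t+a^2m_t^2+\iota a^2\zeta^2/K^2,\qquad Y=\operatorname{avg}_{t<T}\mathbb EY_t .$$

**Lemma 1.** If $a\le c$, then under every grouping rule

$$\mathcal E\le C(D/a+Y),\tag{1}$$

$$\operatorname{avg}_{t<T}\mathbb E\,L^2\|x_t-x_{t_0}\|^2\le C(a^2\tau^2+a\tau)(\mathcal E+Y).\tag{2}$$

**Lemma 2.** Let $\rho_t=2\min\{\zeta,L\|x_t-x_{t_0}\|\}$. Under random regrouping,

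$$\mathbb EY_t\le C(\beta_0\zeta^2+\beta\,\mathbb E\rho_t^2).$$

### 3.2 Main Theorem on Convergence

Put

$$\Psi(v,u)=\sqrt{\theta vD\zeta^2}+(uD\zeta)^{2/3},\qquad Q=(\theta\pi\tau^2)^{1/3}+(\pi\tau)^{1/2},$$

and define

$$\boxed{\ \mathcal R=D+\Psi(1/k,\nu)+\min\{\Psi(\pi,\pi),\ DQ\}.\ }\tag{3}$$

The first two terms are the rate with fresh groups. The last is the price of keeping a partition for $\tau$ rounds.

**Theorem 3.**

(i) For a suitable $\eta\le1/(JL)$, random regrouping gives $\mathcal E\le C\mathcal R$ on every instance.

(ii) Suppose that

$$T\ge\max\Big\{\frac{\zeta^2}{L\Delta},\ \frac{kL\Delta}{\zeta^2}\log^6(NJ)\Big\}.\tag{4}$$

Then for every $\eta\le1/(JL)$ there is an instance on which every grouping rule gives $\mathcal E\ge c\mathcal R$.

Part (ii) rests on the following result, proved in Section 4.

**Theorem 4.** For each choice of hyperparameters with $a\le1$, there is an instance of dimension $O(N^2T)$ on which every grouping rule satisfies

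$$\mathcal E\ge c\min\{L\Delta,D/a\},\tag{5}$$

$$\mathcal E\ge c\beta_0\zeta^2\qquad\text{if }aT\ge C,\tag{6}$$

$$\mathcal E\ge c\min\{\beta\zeta^2,D\tau\sqrt\beta\}\qquad\text{if }a\tau\ge C\log(NJ/a).\tag{7}$$

*Proof of Theorem 3:* (i) Take $a=cD/\mathcal R$ with $c$ small. Then $D/a+\beta_0\zeta^2\le C\mathcal R$.

If $\mathcal R\ge\Psi(\pi,\pi)$, then also $\beta\zeta^2\le C\mathcal R$. Lemma 2, the bound $\rho_t\le2\zeta$, and (1) give the claim.

Otherwise $\mathcal R\ge DQ$, so $a\le c/Q$. This makes $a^2\tau^2\beta$ as small a constant as we wish. The same holds for $a\tau\beta\le a\tau\sqrt\beta$. By Lemma 2 and (2),

$$Y\le C\beta_0\zeta^2+c'(\mathcal E+Y)$$

with $c'$ arbitrarily small. Together with (1), this gives $\mathcal E\le C(D/a+\beta_0\zeta^2)\le C\mathcal R$.

(ii) We have $Q\le2\tau^{2/3}$, so (4) implies $\mathcal R\le CL\Delta$. If $aT<C$, then (5) suffices. Otherwise (5), (6) and the AM–GM inequality give

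$$\mathcal E\ge c\big(D+\Psi(1/k,\nu)\big).$$

It remains to prove $\mathcal E\ge cX$, where $X$ is the last term of (3).

If $\tau\le C\log^3(NJ)$, then $X\le CD\log^2(NJ)\le C\Psi(1/k,\nu)$ by (4). If $a\le D/X$, then (5) suffices again.

In the remaining case, $a\ge1/Q$, so $a\tau\ge\tau^{1/3}/2$ and (7) applies. Since $a\ge D/X$,

$$\beta\zeta^2\ge\frac{\theta\pi D\zeta^2}X+\frac{(\pi D\zeta)^2}{X^2}\ge cX,\qquad D^2\tau^2\beta\ge\frac{D^3\theta\pi\tau^2}X+\frac{D^4\pi^2\tau^2}{X^2}\ge cX^2 .$$

The first estimate uses $X\le\Psi(\pi,\pi)$, and the second uses $X\le DQ$. □

### 3.3 Proofs of Lemmas 1 and 2

Within a round, we define local trajectories for all groups, whether sampled or not. Client $i$ evaluates its gradients at $x^i_0,\dots,x^i_{J-1}$, and $x_J^i$ is its group's final model. We write $l=l_1E+l_2$ with $0\le l_2<E$. The symbol $\mathbb E_t$ denotes expectation over $\mathcal S_t$ alone.

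*Proof of Lemma 1:* Fix a group $g$, and let $M=\max_{i\in g,\,l<J}\|x_l^i-x_t\|$. Each local gradient differs from its value at $x_t$ by at most $LM$. Hence $x_l^i$ is within $aM$ of

$$x_t-\eta\big(l_1E\nabla f_g(x_t)+l_2\nabla f_i(x_t)\big).$$

For $a\le1/2$, it follows that

$$LM\le2a\big(\gamma_t+\|\xi_g(x_t)\|+\iota\zeta/K\big).\tag{8}$$

Write $x_{t+1}=x_t-(a/L)(\nabla f(x_t)+\omega_t+b_t)$, where $\omega_t=\operatorname{avg}_{g\in\mathcal S_t}\xi_g(x_t)$. Then $\mathbb E_t\omega_t=0$ and $\mathbb E_t\|\omega_t\|^2=\theta V_t$. The sample average of $\|\xi_g(x_t)\|$ has second moment at most $m_t^2+\theta V_t$. So (8) gives

$$\mathbb E_t\|b_t\|^2\le12(a^2\gamma_t^2+Y_t).$$

By smoothness, for small $a$,

$$\frac La\big(\mathbb E_tf(x_{t+1})-f(x_t)\big)\le-\frac{\gamma_t^2}2+\frac{\mathbb E_t\|b_t\|^2}2+\frac{3a}2\big(\gamma_t^2+\theta V_t+\mathbb E_t\|b_t\|^2\big)\le-\frac{\gamma_t^2}4+CY_t .$$

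Summing over $t$ proves (1). Since the $\omega_t$ are martingale differences,

$$\mathbb E\,L^2\|x_t-x_{t_0}\|^2\le3a^2\sum_{t'=t_0}^{t-1}\mathbb E\big[\tau\gamma_{t'}^2+\tau\|b_{t'}\|^2+\theta V_{t'}\big].$$

Averaging over $t$ proves (2). □

*Proof of Lemma 2:* Write $\xi_i(x_t)=\xi_i(x_{t_0})+\delta_i$. Then $\sum_i\delta_i=0$ and $\|\delta_i\|\le\rho_t$. The partition is independent of $x_{t_0}$, so $\mathbb E\operatorname{avg}_g\|\xi_g(x_{t_0})\|^2\le\zeta^2/k$. It suffices to show

$$\mathbb E\operatorname{avg}_g\|\delta_g\|^2\le C\Big(\frac{\zeta^2}k+\pi\,\mathbb E\rho_t^2\Big),\qquad \mathbb E\big(\operatorname{avg}_g\|\delta_g\|\big)^2\le C\Big(\frac{\zeta^2}k+\pi^2\,\mathbb E\rho_t^2\Big).$$

Both bounds are immediate if $\pi\ge1/2$. Otherwise, condition on the run before $t_0$ and on the groups sampled in rounds $t_0,\dots,t-1$. These determine $x_t$. They cover at most a fraction $\pi$ of the clients, so they contribute at most $\pi\rho_t^2$ and $\pi\rho_t$ to the two averages.

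The remaining clients are still uniformly partitioned. Their mean $\delta_i$ has norm at most $2\pi\rho_t$. Each unseen group therefore has conditional second moment at most $\rho_t^2/k+4\pi^2\rho_t^2$. Both bounds follow, using Cauchy–Schwarz for the second. □

### 3.4 Key Observations

Here "large $T$" means that all other parameters except $\tau$ are held fixed.

First, **groups formed once give no worst-case benefit**. For $\tau=T$ and large $T$, the rate is $\Psi(1,1)$. This is also the rate for $G$ ungrouped clients. It applies to random, label-based and gradient-based grouping alike.

Second, **there is a critical regroup interval**. For $S<G$ and large $T$,

$$\mathcal R\asymp\sqrt{\frac{\theta L\Delta\zeta^2}{kT}}\ \min\Big\{\sqrt k,\ 1+\Big(\frac\tau{\tau_*}\Big)^{2/3}\Big\},\qquad \tau_*=\theta^{1/4}\Big(\frac{\zeta^2T}{kL\Delta}\Big)^{3/4}.$$

For $S=G$, the critical interval is $(\nu^2\zeta^2T/(L\Delta))^{2/3}$. The corresponding numbers of regroupings grow as $T^{1/4}$ and $T^{1/3}$.

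Third, **more clients make regrouping less urgent**. If $\tau\le N/(Sk^2)$, then $\pi\le1/k$ and the last term of (3) is dominated. This is consistent with the trend in [1, Section 6.5].

Fourth, **Theorem 2 of [3] does not hold**. Take $S=G$, $E=1$, $\tau=T$ and $L=\Delta=\zeta=1$, and let $\bar x_l=\operatorname{avg}_ix_l^i$. For one random partition and small $a$, that theorem bounds the mean of $\mathbb E\|\nabla f(\bar x_l)\|^2$ over all rounds and local steps by

$$\frac2{aT}+40a^2\Big(\frac1k+\frac1{K^2}\Big).$$

By (8), $\|\nabla f(\bar x_l)\|\ge\gamma_t/2-2a^2$. By (7), $\mathcal E\ge ca^2$ for large $T$. The same mean is therefore at least $ca^2/8-4a^4$. Fixing a small $a$, then large $k$ and $K$, and then a large $T$ gives a contradiction. The variance bound for a fixed model in [3, Lemma 1] is correct, but the iterates depend on the partition.

## 4 Losses That Memorize the Groups

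Dividing the losses by $L$ and multiplying $\eta$ by $L$, we may take $L=1$. It suffices to construct losses with smoothness $C$, heterogeneity $C\zeta$ and gap $C\Delta$, for $a=\eta J$ below a small constant. Indeed, we can apply such a construction with learning rate $\eta/M$, for a large constant $M$, and then divide the losses by $M$. This changes all bounds by constant factors only.

### 4.1 From Imbalance to Error

For a vector $w$ with first coordinate $w_{[1]}$, let

$$\phi(w)=2\|w\|^2+w_{[1]}\|w\|.$$

Away from zero, the second term has Hessian norm at most 3. Thus $\phi$ is 1-strongly convex and 7-smooth, $\nabla\phi(0)=0$, and

$$\partial_1\phi(w)\ge4w_{[1]}+\|w\|.\tag{9}$$

Suppose that the model contains a block $w$, and that along all local trajectories

$$\nabla_wf_i=\nabla\phi(w)+\psi_i(x),\qquad \textstyle\sum_i\psi_i=0,\qquad\|\psi_i\|\le\zeta .$$

In particular, $\|w_t\|\le\gamma_t$. In round $t$, put $\psi_g=\operatorname{avg}_{i\in g}\psi_i(x_t)$ and

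$$\hat m_t=\operatorname{avg}_g\|\psi_g\|,\qquad \hat V_t=\operatorname{avg}_g\|\psi_g\|^2,\qquad \hat m^{\rm cl}_t=\operatorname{avg}_i\|\psi_i(x_t)\|,$$

$$u_g=\operatorname{avg}_{i\in g,\,l<J}\|w_l^i\|,\qquad u_t=\operatorname{avg}_gu_g .$$

**Lemma 5.** Suppose also that $aT\ge1$ and that, in every round, for all $g$ and $l<J$,

$$\operatorname{avg}_{i\in g}\|\psi_i(x_l^i)-\psi_i(x_t)\|\le Ca(\gamma_t+u_g).\tag{10}$$

Then there is $T'\ge\lfloor T/2\rfloor$ such that, writing $\langle X\rangle=\frac1T\sum_{t<T'}\mathbb EX_t$,

$$\langle u\rangle+a\langle\hat m\rangle+\frac{\iota a}K\langle\hat m^{\rm cl}\rangle\le C\sqrt{\mathcal E},\tag{11}$$

$$a\theta\langle\hat V\rangle\le C\big(\mathcal E+a^2\langle\hat m^2\rangle+\iota a^2\zeta^2/K^2\big).\tag{12}$$

*Proof:* Choose $\lfloor T/2\rfloor\le T'<T$ with $\mathbb E\gamma_{T'}^2\le2\mathcal E$. Summing the local steps and using (10) gives, for $l\le J$,

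$$w_l^i=w_t-\eta\big(l_1E\psi_g+l_2\psi_i(x_t)\big)+e_l^i,\qquad \operatorname{avg}_{i\in g}\|e_l^i\|\le Ca(\gamma_t+u_g).\tag{13}$$

We claim that

$$\gamma_t+u_g\asymp\gamma_t+a\|\psi_g\|+\frac{\iota a}K\operatorname{avg}_{i\in g}\|\psi_i(x_t)\|.\tag{14}$$

The upper bound follows by taking norms in (13). For the lower bound, average (13) over $i\in g$ and pair steps that are $\lfloor J/2\rfloor$ apart. Up to the error terms, the two points of a pair differ by $\lfloor J/2\rfloor\eta\psi_g$. Hence

$$u_g\ge a\|\psi_g\|/9-Ca(\gamma_t+u_g).$$

If $E\ge2$, pairing each client's steps $\lfloor E/2\rfloor$ apart within each group round gives the last term of (14) in the same way.

The linear term of (13) averages to zero over all clients. Therefore (9) and (10) give

$$\mathbb E_t(w_{t+1}-w_t)_{[1]}\le-a\big(u_t-4\gamma_t-Ca(\gamma_t+u_t)\big)\le-a(u_t/2-C\gamma_t).$$

Summing over $t<T'$ yields $\langle u\rangle\le C\sqrt{\mathcal E}\,(1+1/(aT))$. With (14), this proves (11).

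Next, put $\sigma_t=\gamma_t+a\hat m_t+\iota a\zeta/K$. By (13) and (14), group $g$ ends the round at $w_t-a\psi_g+e_g$, where

$$\|e_g\|\le Ca\big(\gamma_t+a\|\psi_g\|+\iota a\zeta/K\big).$$

So $\|\mathbb E_tw_{t+1}-w_t\|\le Ca\sigma_t$. The conditional variance of $w_{t+1}$ is at least

$$\theta\big(a^2\hat V_t/2-\operatorname{avg}_g\|e_g\|^2\big)\ge a^2\theta\hat V_t/4-Ca^2\sigma_t^2 .$$

It follows that

$$\mathbb E_t\|w_{t+1}\|^2\ge\|w_t\|^2+a^2\theta\hat V_t/4-Ca\sigma_t^2 .$$

Summing over $t<T'$ proves (12). □

### 4.2 Recording and Exploiting a Partition

Put

$$\epsilon^2=\frac\Delta{aT},\qquad Z=\frac{a\tau\epsilon}{16},\qquad R=\frac T\tau .$$

Fix $1\le n\le\tau/8$. A *decoder* maps each possible list of groups sampled in $n$ rounds to a set of clients. Let $A_j$ be its output on the first $n$ rounds of interval $j$, for $1\le j\le R$. The *pattern* of a set $A$ is $P_i^A=\mathbb 1\{i\in A\}-|A|/N$.

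**Lemma 6.** Suppose that $\epsilon\le\zeta$, $a\tau\ge C\log(NJ/a)$ and $0<\rho\le\min\{\zeta,cZ\}$. For every decoder there are losses, with scalar $w$, that satisfy the hypotheses of Lemma 5 and the following properties, whichever partitions are used.

(i) At every $x_t$, we have $\psi_i(x_t)=b\rho P_i^{A}$ for all $i$, where $b\in[0,1]$ and $A$ is a decoded set.

(ii) Call a round of interval $j$ *locked* if it follows the first $n$ rounds and $\psi_i(x_t)=\rho P_i^{A_j}$ for all $i$. Call the interval *bad* if fewer than $\tau/200$ of its first $\lfloor\tau/2\rfloor$ rounds are locked. Then

$$\sum_{j\le\lceil R/2\rceil}\Pr(j\text{ is bad})\le CR\,\frac{\rho\sqrt{\mathcal E}}{\epsilon Z}.\tag{15}$$

*Proof:* The model consists of a clock $s\in\mathbb R$, registers $p_t\in\mathbb R^N$ and $q_t\in\mathbb R^{N\times N}$, memories $z_1,\dots,z_R$, and $w$. The registers record the sampled groups. The memory $z_j$ then travels in a direction that encodes $A_j$.

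**The losses.** Choose unit vectors $v_A\in\mathbb R^{O(N)}$, one for each set $A$ of clients, with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let $U(0)=H(0)=0$ and

$$U'(s)=\min\{\epsilon,(aT\epsilon+\epsilon-s)_+\},\qquad H'(\alpha)=\min\{\alpha,\epsilon,(3Z-\alpha)_+\}.$$

With $z_{>j}=(z_{j+1},\dots,z_R)$, define

$$\psi_i(z)=\rho\sum_{j,A}P_i^A\,\chi\Big(\frac{8\|z_j-Zv_A\|}Z\Big)\chi\Big(\frac{8\|z_{>j}\|}Z\Big),$$

$$f_i=-U(s)-\sum_jH(\|z_j\|)+\phi(w)+\psi_i(z)\,w\,\chi(|w|/\rho)+\mathrm{Kick}_i .$$

The summands of $\psi_i$ have disjoint supports. For equal $j$, their centers are at least $Z$ apart. For $j<j'$, one summand needs $\|z_{j'}\|\le Z/4$ and the other needs $\|z_{j'}\|\ge3Z/4$. Hence

$$|\psi_i|\le\rho,\qquad\|\nabla\psi_i\|\le C\rho/Z,\qquad\|\nabla^2\psi_i\|\le C\rho/Z^2 .$$

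The term of $f_i$ containing $\psi_i$ thus has gradient norm $O(\rho)$ and Hessian norm $O(1)$. It sums to zero over $i$.

**The kicks.** Number the local steps of the run by $\ell=0,1,\dots$, and let $s_\ell=\ell\eta\epsilon$. A *kick at step $\ell$* reads a block $y'$ and writes to a block $y$ that is currently zero. Suppose that $y'$ lies in a finite $\delta$-separated set $\mathcal B$, with $\delta\le\eta\epsilon$. Given vectors $h_i(o)$ of norm at most 1, the kick is the function

$$-\delta\sum_{o\in\mathcal B}\langle h_i(o),y\rangle\,\chi\big(5\|(s-s_\ell,\ y'-o,\ y)\|/\delta\big).$$

Its value, gradient and Hessian are $O(\delta^2)$, $O(\delta)$ and $O(1)$. Kicks at different steps have disjoint supports. At $(s_\ell,o,0)$, its gradient is $-\delta h_i(o)$ in $y$ and zero in every other block. So the clock equals $s_\ell$ at every step $\ell$, and the only effect of the kick is to set $y=\eta\delta h_i(o)$.

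Put $\delta_0=\eta\epsilon$, $\delta_1=\eta\delta_0/k$, $\delta_2=\eta\delta_1/(kS)$ and $\delta_3=\eta\delta_2$. The function $\mathrm{Kick}_i$ is the sum of the following kicks. The first two occur in each round $t$ among the first $n$ rounds of every interval.

1. At the first local step, read nothing and write the $i$-th basis vector to $p_t$, with $\delta=\delta_0$. After its first aggregation, group $g$ holds $p_t=\delta_1\mathbf 1_g$.
2. At the first step of the second group round, read $p_t$ and write $\mathbf 1_g\mathbf 1_g^{\mathsf T}/k$ to $q_t$, with $\delta=\delta_1$. After global aggregation, $q_t=\delta_2\sum_{g\in\mathcal S_t}\mathbf 1_g\mathbf 1_g^{\mathsf T}$. This determines the sampled groups.
3. At the first step after these $n$ rounds, read their $n$ matrices and write $v_{A_j}$ to $z_j$, with $\delta=\delta_2$. Every client now holds $z_j=\delta_3v_{A_j}$.

Before its kick, $z_j$ stays at zero because all forces on it vanish there. The losses have smoothness $O(1)$ and heterogeneity $O(\rho+\delta_0)=O(\zeta)$. Their gap is $O(aT\epsilon^2+RZ\epsilon)=O(\Delta)$.

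**The hypotheses of Lemma 5.** The bound $|w|\le\rho$ is preserved by every step, since $|w-\eta\phi'(w)|\le(1-\eta)|w|$ and $|\psi_i|\le\rho$. So $\partial_wf_i=\phi'(w)+\psi_i(z)$ along all trajectories.

There are three forces on $z$. The $H$ terms give a 1-Lipschitz force of norm at most $\gamma_t$ at $x_t$. A kick has norm at most $\epsilon\le\gamma_t$. The coupling to $w$ has norm at most $C(\rho/Z)|w|$. Therefore

$$\operatorname{avg}_{i\in g}\|z_l^i-z(x_t)\|\le Ca(\gamma_t+u_g),$$

and (10) follows.

**The motion of a memory.** After its kick, $z_j$ stays on the ray $\{\alpha v_{A_j}:\alpha>0\}$. To see this, note that the ray misses the bumps centered at $Zv_A$ for $A\ne A_j$. All remaining forces are parallel to it. A local step has the form

$$\alpha\leftarrow\alpha+\eta H'(\alpha)+\eta F,\qquad |F|\le C\frac\rho Z|w|\min\Big\{1,\frac\alpha Z\Big\}\le\frac\alpha4 .\tag{16}$$

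The factor $\alpha/Z$ appears because a cutoff in $\|z_{>j'}\|$ varies only where that norm is at least $Z/8$. The last inequality uses $|w|\le\rho\le cZ$. Thus $\alpha$ stays positive, which proves (i).

The map $\alpha\mapsto\alpha+\eta(H'(\alpha)-\alpha/4)$ is increasing, and it equals $(1+3\eta/4)\alpha$ on $[0,\epsilon]$. So all local copies of $\alpha$ reach $\epsilon$, and never again fall below it, within

$$Ca^{-1}\log(\epsilon/\delta_3)\le Ca^{-1}\log(NJ/a)\le\tau/8$$

rounds. This happens by the end of the first quarter of the interval.

Write the cloud update as $\alpha_{t+1}=\alpha_t+d_t+F_t$. Here $d_t\in[0,a\epsilon]$ comes from $H'$ and the kick, and (16) gives $\mathbb E|F_t|\le Ca(\rho/Z)\mathbb Eu_t$. Suppose that

$$\textstyle\sum_t|F_t|\le Z/16,\tag{17}$$

where the sum is over the first half of the interval. Let $B_t$ be the sum of the earlier $d_{t'}$. Then $|\alpha_t-B_t|\le Z/16$ during this half.

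Local copies stay within $Z/2$ of $\alpha_t$ during a round. Hence, after the first quarter, $d_t=a\epsilon$ for as long as $B_t\le2Z$. Since $2Z=a\epsilon\tau/8$, the sequence $B_t$ crosses $[15Z/16,17Z/16]$ within the first half. The crossing takes at least $\tau/128-1\ge\tau/200$ rounds. In those rounds $|\alpha_t-Z|\le Z/8$ and $z_{>j}=0$, so they are locked.

A bad interval therefore violates (17). The first halves of the first $\lceil R/2\rceil$ intervals lie before $T'$. Markov's inequality and (11) bound the left side of (15) by

$$\frac{16}Z\cdot Ca\frac\rho Z\,T\langle u\rangle\le CR\,\frac{\rho\sqrt{\mathcal E}}{\epsilon Z}.\qquad\square$$

### 4.3 Proof of Theorem 4

We take the sum of up to three families of losses on disjoint blocks of variables. The error $\mathcal E$ of the sum is at least the error of each block.

The first family is $f_i=-U(s)$, with $\epsilon^2=\Delta/\max\{1,aT\}$. Its gradient has norm $\epsilon$ throughout the run, which proves (5).

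The second is $f_i=\phi(w)+\zeta\langle\mathbf e_i-\mathbf 1/N,w\rangle$ on $\mathbb R^N$, where $\mathbf e_i$ is the $i$-th basis vector. Every possible group has

$$\|\psi_g\|^2=\zeta^2(1/k-1/N)\ge\zeta^2/(2k).$$

Every client has $\|\psi_i\|^2\ge\zeta^2/2$. Lemma 5 now gives (6). In particular, the last term of (12) is $O(\mathcal E)$ in what follows.

For (7), we may assume $\epsilon\le\zeta$ and $a\tau\sqrt\beta\ge C$, since otherwise (5) implies it. Apply Lemma 6 with

$$n=\lfloor\tau/8\rfloor,\qquad \rho^2=\min\{\zeta^2,\ \epsilon Z/\sqrt\beta\}.\tag{18}$$

Then $\rho\le cZ$. The decoder returns the union of the distinct sampled groups, keeping only $\lfloor G/2\rfloor$ of them if there are more.

Let $\varrho_j=|A_j|/N$. Then $\varrho_j\le\min\{\pi,1/2\}$ and

$$\mathbb E\varrho_j\ge\tfrac13\big(1-(1-S/G)^n\big)\ge c\pi .$$

In a locked round, every group lies inside or outside $A_j$. Hence $\hat m_t\ge\varrho_j\rho$ and $\hat V_t\ge\varrho_j\rho^2/2$. In every round, $\hat m_t\le2\pi\rho$ by Lemma 6(i).

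If $\sqrt{\mathcal E}\ge c'\epsilon Z/\rho$, then $\mathcal E\ge c\beta\rho^2$ by (18). Otherwise, for a small enough constant $c'$, (15) gives

$$\sum_{j\le\lceil R/2\rceil}\mathbb E\big[\varrho_j\mathbb 1\{j\text{ is not bad}\}\big]\ge c\pi R .$$

Thus $\langle\hat m\rangle\ge c\pi\rho$ and $\langle\hat V\rangle\ge c\pi\rho^2$. Now (11) gives $a^2\pi^2\rho^2\le C\mathcal E$, and then (12) gives $a\theta\pi\rho^2\le C\mathcal E$.

In both cases $\mathcal E\ge c\beta\rho^2$. Since $\epsilon Z=D\tau/16$, this is (7). □

## 5 Group Sampling from Stored Partitions

Algorithm 1 discards a partition when it forms the next one. Suppose instead that a *pool* of $r$ partitions is formed before training. In each round, the cloud picks one of them uniformly and samples $S$ of its groups. Put

$$\mathcal R_r=D+\Psi\big(1/r,\ r^{-1/2}+\iota/K\big).$$

**Theorem 7.** Let $1\le r\le k$.

(i) There is a pool, depending only on $N$, $k$ and $r$, such that a suitable $\eta\le1/(JL)$ gives $\mathcal E\le C\mathcal R_r$ on every instance.

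(ii) Let $T$ be sufficiently large in terms of the other parameters. For every $\eta\le1/(JL)$ there is an instance on which every pool gives $\mathcal E\ge c\mathcal R_r$.

We use the following result of Marcus, Spielman and Srivastava. It combines their interlacing and quadrature theorems [4] with their inequality for finite free convolutions [5].

Let $M$ be a symmetric $N\times N$ matrix whose largest eigenvalue has eigenvector $\mathbf 1$. Let $\lambda_1,\dots,\lambda_{N-1}$ be its eigenvalues on $\mathbf 1^\perp$. For $x>\max_i\lambda_i$, put $\mathcal C(x)=\operatorname{avg}_i(x-\lambda_i)^{-1}$. Then there are permutation matrices $P_1,\dots,P_r$ such that every eigenvalue of $\sum_jP_jMP_j^{\mathsf T}$ on $\mathbf 1^\perp$ is at most $rx-(r-1)/\mathcal C(x)$.

*Proof:* (i) Let $M$ be the projection that averages within the groups of one partition. Then $\mathcal C(2)=(1+q)/2$, where $q=(G-1)/(N-1)\le1/k$. We obtain $r$ partitions whose projections sum to an operator of norm at most $2+2r/k$ on $\mathbf 1^\perp$.

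Apply this to each coordinate of $(\xi_i(x))_i$. At *every* model $x$, the mean of $\|\xi_g(x)\|^2$ over the pool is at most $4\zeta^2/r$. Hence $\mathbb Em_t^2\le\mathbb EV_t\le4\zeta^2/r$. Now use (1) with $a=cD/\mathcal R_r$.

(ii) For a pool and a set $A$, let $\operatorname{val}(A)$ be the mean of $\big||A\cap g|/k-|A|/N\big|$ over its $rG$ groups. We first show that

$$\max_A\operatorname{val}(A)\ge\frac1{5\sqrt r}.\tag{19}$$

For partition $j$, let $y^{(j)}\in\mathbb R^N$ equal $1$ on $\lfloor G/2\rfloor$ groups, $-1$ on $\lfloor G/2\rfloor$ others, and zero elsewhere. By Khintchine's inequality, some signed sum $y=\sum_j\pm y^{(j)}$ has $\|y\|_1\ge\frac23N\sqrt{r/2}$. Take $A=\{i:y_i>0\}$. Each $y^{(j)}$ has mean zero, so

$$\|y\|_1/2=\langle y,\mathbf 1_A\rangle\le Nr\operatorname{val}(A).$$

This proves (19).

Use Lemma 6 with $\tau=T$ and $n=\lceil CrN\rceil$. Let the decoder maximize the empirical version of $\operatorname{val}$ over the sampled groups. By Hoeffding's inequality and a union bound over $2^N$ sets, $\operatorname{val}(A_1)\ge1/(10\sqrt r)$ with probability at least $3/4$.

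Choose $\rho$ as in (18), with $\beta_r=(a\theta+a^2)/r$ in place of $\beta$. As in Section 4.3, either $\mathcal E\ge c\beta_r\rho^2$ already, or the interval is bad with probability at most $1/4$. The partition of round $t$ is drawn independently of the past, so the second case gives

$$\langle\hat m\rangle\ge c\rho/\sqrt r,\qquad \langle\hat V\rangle\ge c\rho^2/r .$$

By (11), $a^2\rho^2/r\le C\mathcal E$, which suffices if $\theta\le Ca$. Otherwise $\hat m_t^2\le\hat V_t$ lets us absorb the middle term of (12), and $a\theta\rho^2/r\le C\mathcal E$. So (7) holds with $\beta_r$ in place of $\beta$ and $\tau=T$.

Finally, let $X=\Psi(1/r,r^{-1/2})$, which is $O(T^{-1/2})$. If $a\le D/X$, then (5) gives $\mathcal E\ge cX$. Otherwise $aT$ grows at least as $\sqrt T$, so the condition in (7) holds for large $T$. Then $\beta_r\zeta^2\ge cX$ and $L\Delta\sqrt{\beta_r}\ge cL\Delta\sqrt X/\zeta\ge X$. The remaining terms of $\mathcal R_r$ follow from (5) and (6). □

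## 6 Beyond Federated Averaging

Control variates or acceleration might be expected to remove the need for regrouping. The next result shows that they cannot always do so.

A *fixed-group span method* starts at zero and uses one partition, chosen in any way. In each round it activates one group of its choice. The members may compute any finite number of gradients, each at a point in the span of the gradients computed so far. The output lies in the final span.

**Theorem 8.** Let $\kappa=L/\mu\ge2$. There are $L$-smooth, $\mu$-strongly convex quadratic losses on a Hilbert space, with global minimizer $x^*\ne0$, such that the output $x$ of every fixed-group span method after $T$ rounds satisfies

$$\|x-x^*\|^2\ge N^{-k}\exp\big(-8T/\sqrt{G\kappa}\big)\,\|x^*\|^2 .$$

Assumption 2 is not imposed here.

*Proof:* We use the split chain of [6], with one copy $x_B\in\ell^2$ for each set $B$ of $k$ clients. With the convention $y_0=1$, let $h_0(y)$ and $h_1(y)$ be the sums of $(y_l-y_{l+1})^2$ over even and odd $l\ge0$, respectively. Put

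$$f_i(x)=\frac\mu2\|x\|^2+\frac L8\sum_{B\ni i}h_0(x_B)+\frac L{8(G-1)}\sum_{B\not\ni i}h_1(x_B).$$

The Hessians of $h_0$ and $h_1$ have norm at most 4, so $f_i$ is $L$-smooth.

In $f$, both $h_0(x_B)$ and $h_1(x_B)$ have coefficient $L/(8G)$. Thus every block of $x^*$ is $(e^{-\vartheta l})_{l\ge1}$, where $2\cosh\vartheta=2+4G/\kappa$. In particular, $\vartheta\le2\sqrt{G/\kappa}$.

Some group $B$ is activated at most $T/G$ times. On the block $x_B$, this group holds only $h_0$, and all other groups hold only $h_1$. The support can grow by just one coordinate before the other half of the chain is needed. So the output is supported on the first $2T/G$ coordinates of that block, and

$$\|x_B-x_B^*\|^2\ge e^{-4\vartheta T/G}\|x_B^*\|^2 .$$

There are at most $N^k$ blocks. □

A relative squared error $\varepsilon\le N^{-2k}$ therefore requires $\Omega(\sqrt{G\kappa}\log(1/\varepsilon))$ rounds. For $k\le\sqrt N$, mini-batch Katyusha [7] draws $k$ clients afresh in each step and needs $O((G+\sqrt{G\kappa/k})\log(\kappa/\varepsilon))$ rounds. When also $\kappa\ge N$ and $\varepsilon\le1/\kappa$, fixing the groups costs a factor $\Omega(\sqrt k)$.

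## 7 Related Works

### 7.1 Hierarchical Federated Learning

The analyses in [1] and [2], and the fixed-grouping analysis in [3], take the heterogeneity between groups as an assumption. Wang *et al.* [3] also analyze random grouping, and theirs is the closest work to ours. Our counterexample does not affect their fixed-grouping theorem.

OUEA [8], SHARE [9] and CoV-Grouping [1] balance label distributions. These methods can help when the labels account for the differences between the losses. Theorem 3 shows that a worst-case advantage over random regrouping requires some such additional structure. Gradient correction at both levels [10] is a different remedy, and Theorem 3 does not apply to it.

### 7.2 Lower Bounds and Memorization

Lower bounds for local SGD use a jump in curvature to turn local fluctuations into bias [11], [12]. Our function $\phi$ is a vector version of this device. Drori and Shamir [13] prove stationarity lower bounds for SGD with instances fitted to its step sizes.

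The idea of making iterates record their samples comes from generalization lower bounds in stochastic convex optimization [14]–[16]. It is also related to adaptive data analysis [17]. Those works concern the gap between a sample and a population. Here the objective is a fixed finite sum, and the model records how its terms were grouped. The new difficulty is to do this with smooth losses in every interval, at a cost in objective value that matches the upper bound.

### 7.3 Costs of Regrouping

Liu *et al.* [1] measure the overhead of group operations and study regrouping experimentally. So *et al.* [18] show that secure sums over changing groups can expose individual updates. This risk applies to both regrouping and stored partitions. Our results quantify the optimization benefit that must be weighed against these costs.

## 8 Conclusion

We determined how the regroup interval affects the best worst-case rate of Group-FEL on smooth nonconvex losses, in the setting of Section 2 and for horizons satisfying (4). Over a long run, no single partition retains the benefit of grouping. Random regrouping at the critical interval retains all of it, and so does sampling among $k$ suitable stored partitions.

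The hard instances are high-dimensional and depend on the hyperparameters, so they do not show that common models memorize their groups this quickly. We have not treated unequal groups, prioritized sampling or local gradient noise. It also remains open whether a nonconvex lower bound of this kind holds for every optimizer.
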